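# The Critical Switching Order of Prescribed-Time Linear Systems with Non-Expansive Resets: A Diophantine Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain that blows up like $(T-t)^{-k}$ is known to steer a switching system with stable modes and resets to the origin at time $T$, provided the switching rate is at most a small multiple of the gain. We ask how much faster this rate may grow, and call the supremum of its admissible growth orders the *critical order*. We consider $k>1$, finitely many linear Hurwitz modes, and a common power-bounded reset matrix $R$. We prove that every such system that is not exponentially stable under arbitrary switching has critical order at most $k+(k-1)\beta(R)/2$, where $\beta(R)$ is an explicit Diophantine invariant of the eigenvalues of $R$. The bound is attained by a one-mode system whenever $R$ has an eigenvalue on the unit circle that is not a root of unity. For example, the critical order of a damped oscillator whose resets are irrational rotations is an affine function of the irrationality exponent of the rotation number. We also show that Nash seeking with momentum restarts in strongly monotone games has critical order $2k-1$, under an explicit tuning condition.

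## I. INTRODUCTION

Prescribed-time (PT) control uses gains with a finite escape time to reach a target at an instant $T$ chosen by the designer [2]. Ochoa, Espitia and Poveda [1] extended this technique to switching systems with resets. Their blow-up average dwell-time condition of order $k$ (BU$_k$-ADT), a time-dilated form of the condition in [3], lets the switching rate grow in proportion to the gain $(T-t)^{-k}$. The condition is sufficient. It leaves open whether the same gain can withstand switching of an order $\ell>k$, and how large $\ell$ can be.

Known limits of PT control, such as those in [4], concern the size of the gain. In the dilated time scale, an order $\ell>k$ allows the dwell times to tend to zero. Such signals can be chaotic in the sense of Balde and Jouan [5], whose results are qualitative and do not involve resets. The closest quantitative results estimate how a Lyapunov exponent changes when the switching instants are discretized: linearly in the step in [6], [7], and quadratically under a fixed dwell time in [8]. They do not describe the limit in which the time between resets vanishes. In that limit, arbitrarily high powers of the reset matrix act almost instantaneously, and the arithmetic of its eigenvalues becomes decisive. Diophantine conditions are known to govern the decay of pointwise damped strings [9], but we know of no analogous result for dwell-time conditions.

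We work with $k>1$, linear Hurwitz modes and one power-bounded reset matrix $R$, except in Section V-C. Our contributions are the following:

(a) First, we bound the possible improvement of the BU$_k$-ADT condition. Theorem 1 shows that a system that is not exponentially stable under arbitrary switching has a non-convergent solution at every order $\ell>k+(k-1)\beta(R)/2$. The number $\beta(R)$, defined in (7), does not depend on the modes.

(b) Next, we show that the bound is exact whenever $R$ has an eigenvalue of modulus one that is not a root of unity. For each such $R$, Theorem 2 constructs a system that is not exponentially stable under arbitrary switching, yet converges at every smaller order.

(c) Finally, we give three applications. The critical order of a planar oscillator takes every value in $[3k-2,\infty]$ as its reset angle varies. For algebraic $R$, tolerating every order is equivalent to exponential stability under arbitrary switching. The suitably tuned Nash seeking dynamics of [1] tolerate the order $2k-1$ and no larger one.

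Section II introduces the model and the invariant $\beta(R)$. Sections III and IV prove the two theorems, Section V contains the applications, and Section VI concludes. Two auxiliary lemmas are proved in the Appendix.

## II. PRELIMINARIES

We write $|\cdot|$ for Euclidean norms and the induced matrix norms. For $z\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the distance from $z$ to $0$ is $\|z\|$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the system and on fixed parameters. They never depend on the switching signal or on the small parameter $\varepsilon$.

### A. Switching Systems with Resets

Fix $T>0$ and $k>1$, and let $\mu_\ell(t)=(T/(T-t))^\ell$. Thus $\mu_k$ is the gain of [1] with initial value one. Given finitely many Hurwitz matrices $A_q\in\mathbb R^{n\times n}$, consider

$$\dot x=\mu_k(t)A_{\sigma(t)}x\quad\text{between jumps},\qquad x^+=Rx\quad\text{at jumps}.\tag{1}$$

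A switching signal consists of an initial mode, a locally finite sequence of jump instants in $[0,T)$, and the mode selected at each jump. Jumps may be simultaneous. The new mode may equal the old one, as in the reset systems of [1, Remark 1]. Listing each matrix twice gives an equivalent system in which the mode always changes.

A signal satisfies the BU$_\ell$-ADT condition with constants $\tau_d>0$ and $N_0\ge1$ if the number of jumps in every interval $[t_1,t_2]$ obeys

$$N(t_1,t_2)\le\frac1{\tau_d}\int_{t_1}^{t_2}\mu_\ell(t)\,dt+N_0.\tag{2}$$

**Definition 1.** The system *tolerates the order* $\ell$ if, for every $N_0\ge1$, there are $\tau_d>0$ and a bounded function $\phi$ such that all solutions under (2) satisfy

$$|x(t)|\le\phi(t)|x(0)|,\qquad \lim_{t\to T}\phi(t)=0.\tag{3}$$

The *critical order* $k^*$ is the supremum of the tolerated orders. □

The tolerated orders form an interval. Moreover, $k^*\ge k$ by [1, Theorem 1], applied to quadratic Lyapunov functions multiplied by an exponential of the dwell-time timer.

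In the dilated time $s=\int_0^t\mu_k$, the flow is $dx/ds=A_\sigma x$. The right-hand side of (2) becomes $N_0+\int ds/h(s)$, where

$$h(s)=\tau_d\Big(1+\frac{k-1}{T}s\Big)^{-\gamma},\qquad\gamma=\frac{\ell-k}{k-1}.\tag{4}$$

All durations below refer to this time scale. A *word* from mode $q_0$ to mode $q_J$ is a product

$$W=e^{\tau_JA_{q_J}}R\cdots Re^{\tau_1A_{q_1}}Re^{\tau_0A_{q_0}},\qquad\tau_j\ge0.$$

It has $J$ resets, $J+1$ *flow pieces*, and duration $\sum_j\tau_j$.

Let $\mathcal M(s)$ be the supremum of $|W|$ over words of duration $s$. Under Assumption 1 below, $\mathcal M$ is locally bounded and submultiplicative, so

$$\lambda:=\lim_{s\to\infty}s^{-1}\ln\mathcal M(s)=\inf_{s>0}s^{-1}\ln\mathcal M(s).$$

The system is *exponentially stable under arbitrary switching* if $\lambda<0$. In that case $k^*=\infty$.

The next lemma is a variant of Barabanov's construction [10].

**Lemma 1.** If $\lambda=0$, there are seminorms $V_q$, not all zero, such that for all $\tau\ge0$, $q$ and $x$,

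$$V_q(x)=\sup\{V_{q'}(Wx):\ W\text{ is a word of duration }\tau\text{ from }q\text{ to some }q'\}.\qquad\square$$

### B. The Arithmetic of the Reset Map

The following assumption is in force throughout.

**Assumption 1.** The matrix $R$ is power bounded: $\sup_{j\ge0}|R^j|<\infty$. □

Equivalently, $R$ is non-expansive in some norm. We choose the inner product so that $\mathbb R^n=E_1\oplus E_0$ is an orthogonal $R$-invariant splitting, with $R$ orthogonal on $E_1$ and of norm at most $\varrho\in(0,1)$ on $E_0$. Let $\Pi$ be the projection onto $E_1$, and let $L=\max_q|A_q|$. Since $|R|\le1$, a word of duration $\tau\le4$ satisfies, uniformly in $J$,

$$|W|\le e^{L\tau},\qquad W=R^J+\sum_{j=0}^J\tau_jR^{J-j}A_{q_j}R^j+O(\tau^2).\tag{5}$$

Fix an orthonormal complex eigenbasis of $R|_{E_1}$, with eigenvalues $e^{2\pi i\theta_1},\dots,e^{2\pi i\theta_d}$. Let $G\subset\mathbb T^d$ be the closure of $\{j\theta:j\ge0\}$, and let $\Gamma=\{m\in\mathbb Z^d:m\cdot\theta\in\mathbb Z\}$. By Kronecker's theorem, $G$ is a compact group that coincides near $0$ with the subspace $\mathfrak g=\Gamma^\perp$. Put $D=\dim\mathfrak g$. Then $D\ge1$ exactly when some eigenvalue of modulus one is not a root of unity.

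For $z\in G$, let $U(z)$ be the real matrix that vanishes on $E_0$ and multiplies the $l$-th basis vector by $e^{2\pi iz_l}$. It commutes with $R$, and

$$U(0)=\Pi,\quad U(z)U(z')=U(z+z'),\quad U(j\theta)=R^j\Pi,\quad|R^j-U(j\theta)|\le\varrho^j.\tag{6}$$

**Definition 2.** Let $\omega\in[0,\infty]$ be the infimum of all $w>0$ for which $\inf_{m\in\mathbb Z^d\setminus\Gamma}|m|^w\|m\cdot\theta\|>0$. Set

$$\beta(R)=\begin{cases}\omega+3,&\text{if all eigenvalues of }R\text{ have modulus one},\\ \max\{\omega+3,\ D+4\},&\text{otherwise}.\end{cases}\tag{7}$$

If $D=0$, then $\omega=0$. If $D\ge1$, then $\omega\ge1$ by Dirichlet's theorem. The next lemma is a form of the classical transference principle [11, Ch. V].

**Lemma 2.** Let $w>\omega$. For all small $\varepsilon$:

(a) any $\lceil\varepsilon^{-w}\rceil$ consecutive multiples of $\theta$ are $\varepsilon$-dense in $G$;

(b) among any $N$ consecutive multiples of $\theta$, at most $C\varepsilon^D(N+\varepsilon^{-w})$ lie in a given ball of radius $\varepsilon$. □

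## III. AN UPPER BOUND ON THE CRITICAL ORDER

To build a non-convergent solution, we imitate the worst unconstrained signal by one that has few jumps. We first shorten general matrix products, and then account for the resets.

### A. Shortening Matrix Products

Let $Y_1,\dots,Y_r$ be smooth curves of square matrices of a common size at most $n$, such that

$$Y_i(0)=I,\qquad|Y_i^{(j)}(\tau)|\le L^je^{L\tau}\quad(\tau\ge0,\ 0\le j\le3).\tag{8}$$

Let $Y=Y_r(\tau_r)\cdots Y_1(\tau_1)$ have total duration $\Theta\le2$. A *reduction* of $Y$ is obtained by deleting some factors, replacing some curves $Y_i$ by $\tau\mapsto e^{\tau Y_i'(0)}$, and choosing new nonnegative durations.

**Lemma 3.** For all $|p|,|x|\le1$ and $N\ge1$, there is a reduction $\tilde Y$ with at most $N$ factors and duration $\tilde\Theta\in[\Theta-1,\Theta+1]$ such that $p^\top\tilde Yx\ge p^\top Yx-CN^{-2}$. The constant depends only on $n$ and $L$. □

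The proof extracts a monotone sequence of matrices from a second variation, an idea from singular optimal control [12].

**Proof:** Put $\kappa=3e^{3L}$. Let $\varphi_N$ be the maximum of

$$\varphi=p^\top\tilde Yx-\kappa(\tilde\Theta-\Theta)^2$$

over reductions with at most $N$ factors and $|\tilde\Theta-\Theta|\le1$. Since $|p^\top\tilde Yx|\le e^{3L}$, maximizers satisfy $(\tilde\Theta-\Theta)^2\le2/3$. Also $\varphi_r\ge p^\top Yx$. It therefore suffices to prove $\varphi_N-\varphi_{N-1}\le CN^{-3}$ for large $N$. We may assume that a maximizer has exactly $N$ factors, all of positive duration.

*Step 1: The second variation.* The maximizer contains $M\ge cN$ consecutive factors of total duration at most $1/(4L)$. Relabel them $Y_1(\tau_1),\dots,Y_M(\tau_M)$, and absorb the other factors into bounded vectors $\bar p,\bar x$. The products $P_i=Y_i(\tau_i)\cdots Y_1(\tau_1)$ satisfy $|P_i-I|\le1/2$. Set

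$$B_i=P_i^{-1}Y_i'(\tau_i)P_{i-1},\qquad v_i=(B_i\bar x,\ 1),\qquad a_i=(-B_i^\top P_M^\top\bar p,\ 2\kappa).$$

These vectors are bounded and have dimension at most $n+1$.

The gradient of $\varphi$ in $(\tau_1,\dots,\tau_M)$ vanishes, and the Hessian $Q$ of $-\varphi$ is positive semidefinite. Differentiation gives $Q_{ij}=a_j\cdot v_i$ for $i<j$, and $Q_{ii}=a_i\cdot v_i-c_i$, where

$$c_i=\bar p^\top P_MP_i^{-1}\big(Y_i''-Y_i'Y_i^{-1}Y_i'\big)(\tau_i)\,P_{i-1}\bar x.$$

Replacing $Y_i$ by its exponential changes $\varphi$ by $-\tfrac12c_i\tau_i^2+O(\tau_i^3)$. Maximality therefore gives $c_i\ge-C\tau_i$. Put $\eta_i=(C+1)\tau_i$, and let $\tilde Q$ be the symmetric matrix with entries $a_j\cdot v_i+\eta_i\delta_{ij}$ for $i\le j$. Then $\tilde Q\succ Q\succeq0$.

*Step 2: A monotone sequence.* Starting from $\Sigma_0=0$, define

$$w_i=v_i-\Sigma_{i-1}a_i,\qquad\pi_i=a_i\cdot w_i+\eta_i,\qquad\Sigma_i=\Sigma_{i-1}+w_iw_i^\top/\pi_i.$$

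By induction, eliminating the first $i$ variables of $\tilde Q$ leaves the entries $a_l\cdot(v_j-\Sigma_ia_j)+\eta_j\delta_{jl}$ for $i<j\le l$. Hence the $\pi_i$ are the pivots of $\tilde Q$, and they are positive.

The matrices $F_i=(I+\Sigma_i)^{-1}$ are thus positive definite and nonincreasing. The nonnegative numbers $\Delta_i=\operatorname{tr}(F_{i-1}-F_i)$ sum to at most $n+1$.

Put $y_i=a_i+v_i$ and $g_i=F_{i-1}w_i=F_{i-1}y_i-a_i$. The Sherman–Morrison formula gives

$$F_{i-1}-F_i=\frac{g_ig_i^\top}{\pi_i+w_i\cdot g_i}=\frac{g_ig_i^\top}{\eta_i+g_i\cdot y_i}.$$

Taking traces, $|g_i|^2\le\Delta_i(\eta_i+C|g_i|)$. Hence $|g_i|\le C(\Delta_i+\tau_i)$.

*Step 3: Deleting a factor.* Some set $\mathcal I$ of $n+2$ consecutive indices satisfies $\sum_{\mathcal I}(\Delta_i+\tau_i)\le C/N$. With $F=F_{\min\mathcal I}$, Step 2 gives

$$a_i=Fy_i+O(1/N),\qquad v_i=(I-F)y_i+O(1/N)\qquad(i\in\mathcal I).$$

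Since $F(I-F)$ is symmetric, $\tilde Q_{ij}=y_j^\top F(I-F)y_i+O(1/N)$ for all $i,j\in\mathcal I$.

Choose $\alpha\ne0$ supported on $\mathcal I$ with $\sum\alpha_iy_i=0$. Scale it so that $|\alpha_i|\le\tau_i$ for all $i$, with $\alpha_i=-\tau_i$ for one $i$. Then $\alpha^\top Q\alpha\le\alpha^\top\tilde Q\alpha\le CN^{-3}$. For large $N$, the durations $\tau_i+\alpha_i$ define an admissible reduction with at most $N-1$ factors. By Taylor's formula, its value is at least $\varphi_N-CN^{-3}$. ■

### B. Imitating Fast Switching by Slow Switching

**Proposition 1.** Let $b>\beta(R)$, and let $\varepsilon$ be small. For every word $W$ of duration $2$ and all $|p|,|x|\le1$, there is a word $W'$ with the same first and last modes, with duration in $[1,4]$, and with all flow pieces of length at least $\varepsilon^b$, such that

$$p^\top W'x\ge p^\top Wx-C\varepsilon^2.\qquad\square$$

**Proof:** Fix $w\in(\omega,b-3)$ and an integer $K=O(\ln(1/\varepsilon))$ with $\varrho^K\le\varepsilon^4$. Let $\mathcal Z$ be the convex hull of the matrices $U(-z)A_qU(z)$. Every factor of duration $\tau$ used below has norm at most $e^{L\tau}$. Errors made in different factors therefore add, up to a constant.

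*Step 1: Averaging dense runs of resets.* Suppose first that $\Pi\ne I$. Cut $W$ into $O(\varepsilon^{-2})$ blocks of duration at most $\delta=\varepsilon^2$. Write each block with at least $2K$ resets as $W_2W_0W_1$, where $W_1$ and $W_2$ have $K$ resets each. By (5) and (6), the matrices

$$(I-\Pi)W_1,\qquad W_2(I-\Pi),\qquad \Pi W_0(I-\Pi),\qquad (I-\Pi)W_0\Pi$$

are all $O(\delta)$. Thus $W_2W_0W_1=W_2\Pi W_0\Pi W_1+O(\delta^2)$. If $W_0$ has $J$ resets and duration $\tau$, then (5) also gives

$$\Pi W_0\Pi=U(J\theta)e^{\tau Z}+O(\delta^2)\quad\text{for some }Z\in\mathcal Z.$$

Make this replacement in every such block. The total error is $O(\varepsilon^2)$, and only $O(K\varepsilon^{-2})$ resets remain. If no block was replaced, go to Step 5. Otherwise, the product has the form

$$S'X_r\cdots X_1S,\tag{9}$$

where $S,S'$ are words, and each $X_i$ is either $U(z)e^{\tau Z}$ or $\Pi S_i\Pi$ for a word $S_i$.

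If $\Pi=I$, then $W$ already has the form (9), with factors of the first kind only. In this case $S$ and $S'$ have zero duration and no resets.

*Step 2: Shortening.* Suppose $S_i$ has $J$ resets. If its duration is zero, then $\Pi S_i\Pi=U(J\theta)$. Otherwise, let $S_i(\tau)$ be $S_i$ with its flow pieces rescaled to total duration $\tau$. On $E_1$, the curve $U(-J\theta)S_i(\tau)\Pi$ satisfies (8), and its derivative at $0$ belongs to $\mathcal Z$.

Both properties are preserved under conjugation by $U(z)$. We may thus move all factors $U(z)$ in (9) to the left and apply Lemma 3 on $E_1$ with $N=\lceil1/\varepsilon\rceil$. This lowers the value of $p^\top(\cdot)x$ by at most $C\varepsilon^2$. There remain $O(1/\varepsilon)$ factors, the total duration lies in $[1,3]$, and no reset has been added.

*Step 3: Realizing the exponentials.* Cut each $e^{\tau Z}$ into factors of duration at most $\varepsilon$. By Carathéodory's theorem, $Z=\sum_{l=1}^\nu\alpha_lZ_l$ is a convex combination of $\nu\le n^2+1$ matrices $U(-z)A_qU(z)$. Symmetric splitting [13] gives

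$$e^{\tau Z}=e^{\tau\alpha_1Z_1/2}\cdots e^{\tau\alpha_\nu Z_\nu/2}\,e^{\tau\alpha_\nu Z_\nu/2}\cdots e^{\tau\alpha_1Z_1/2}+O(\tau^3).$$

At a total cost $O(\varepsilon^2)$, we are left with $O(1/\varepsilon)$ exponentials $e^{\tau\Pi A_q\Pi}$. Each has $\tau\le\varepsilon$ and stands between factors $U(z)$. If $\Pi=I$, these exponentials are words.

If $\Pi\ne I$, we realize them by frequent projections, as in the Zeno effect [14]. Let $r=\lceil1/\varepsilon\rceil$. The group $G$ is covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$. By the pigeonhole principle, there are multiples $j_1<\dots<j_r\le CK\varepsilon^{-1-D}$ of $K$ for which all $j_l\theta$ lie in one ball. Write

$$j_l\theta=z_0+\xi_l,\qquad\xi_l\in\mathfrak g,\quad|\xi_l|\le2\varepsilon,\quad\textstyle\sum_l\xi_l=0.$$

By (6), the word $\hat S=e^{\tau A_q/r}R^{j_r-j_{r-1}}\cdots R^{j_2-j_1}e^{\tau A_q/r}$ satisfies

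$$U(-\xi_r)\hat SU(\xi_1)=\prod_{l=r}^{1}U(-\xi_l)e^{\tau A_q/r}U(\xi_l)+O(\varepsilon^3).$$

Since $\tau/r\le\varepsilon^2$, the $l$-th factor equals $e^{\tau\Pi A_q\Pi/r}+(\tau/r)\Lambda(\xi_l)+O(\varepsilon^4)$ on $E_1$, for a fixed linear map $\Lambda$. All partial products are $I+O(\varepsilon)$ on $E_1$, and $\sum_l\Lambda(\xi_l)=0$. Telescoping shows that the product is $e^{\tau\Pi A_q\Pi}+O(\varepsilon^3)$ on $E_1$.

Replacing all exponentials in this way costs $O(\varepsilon^2)$ and adds $O(K\varepsilon^{-2-D})$ resets.

*Step 4: Realizing the rotations.* In both cases the product now reads

$$S_MU(z_M)S_{M-1}\cdots U(z_1)S_0,\qquad M=O(1/\varepsilon),\tag{10}$$

with words $S_i$. We choose random errors $\xi_i\in\mathfrak g$ recursively, starting with $\xi_0=0$.

Given $\xi_{i-1}$, the points $j\theta-z_i+\xi_{i-1}$ with $K\le j\le K+\varepsilon^{-w}$ are $\varepsilon$-dense in $G$ by Lemma 2(a). Those within $3\varepsilon$ of $0$ have $0$ in their convex hull. Indeed, for each unit vector $\zeta\in\mathfrak g$, one of them is within $\varepsilon$ of $2\varepsilon\zeta$, which rules out a separating hyperplane. We can therefore select a random $j_i$ in this range such that

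$$j_i\theta=z_i+\xi_i-\xi_{i-1},\qquad|\xi_i|\le3\varepsilon,\qquad\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]=0.$$

Replace each $U(z_i)$ in (10) by $U(j_i\theta)$. This amounts to replacing $S_M$ by $S_MU(\xi_M)$, and each $S_i$ with $0<i<M$ by $U(-\xi_i)S_iU(\xi_i)$.

If $S_i$ has duration $\tau_i$, it differs from a power of $R$ by $O(\tau_i)$. Powers of $R$ commute with $U(\xi)$, so the map $\xi\mapsto U(-\xi)S_iU(\xi)$ has second derivatives $O(\tau_i)$. Take conditional expectations for $i=M,M-1,\dots,1$. The linear terms vanish, and the mean of the new product differs from (10) by

$$O\Big(\varepsilon^2\Big(1+\sum_i\tau_i\Big)\Big)=O(\varepsilon^2).$$

Fix an outcome for which $p^\top(\cdot)x$ is at least its mean. Then replace each $U(j_i\theta)$ by $R^{j_i}$, at a total cost $O(M\varrho^K)$. Since $j_i\ge1$, the result is a word. Its first and last modes are those of $W$.

*Step 5: Separating the jumps.* The word has $O(K\varepsilon^{-1}+\varepsilon^{-1-w})$ resets, plus $O(K\varepsilon^{-2-D})$ if $\Pi\ne I$. By (7) and the choice of $w$, this is $O(\varepsilon^{2-b})$. Lengthen every flow piece, including those of length zero, by $\varepsilon^b$. Both the product and its duration change by $O(\varepsilon^2)$. ■

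### C. Failure of Convergence at Large Orders

We can now state the first main result.

**Theorem 1.** Let $k>1$, and suppose that Assumption 1 holds and $\lambda\ge0$. Let

$$\ell>k+\tfrac12(k-1)\beta(R).$$

Then, for every $\tau_d>0$, there are a signal satisfying (2) with $N_0=1$ and a solution of (1) with $\inf_{t<T}|x(t)|>0$. In particular, $k^*\le k+(k-1)\beta(R)/2$. □

**Proof:** Replacing $A_q$ by $A_q-\lambda I$ multiplies solutions by $e^{-\lambda s}\le1$, so we may assume $\lambda=0$. Take $V_q$ from Lemma 1, and choose $b$ with $\beta(R)<b<2\gamma$.

*Step 1: One stage.* Suppose $V_q(x)>0$. Choose a word $W$ of duration $2$, from $q$ to some $q'$, with $V_{q'}(Wx)\ge(1-\varepsilon^2)V_q(x)$.

Let $x'$ be the component of $x$ orthogonal to $\ker V_q$, so that $|x'|\le CV_q(x)$. By Lemma 1, all words from $q$ to $q'$ map $\ker V_q$ into $\ker V_{q'}$. Choose $p$ with $p^\top y\le V_{q'}(y)$ for all $y$, with equality at $y=Wx'$. Then $|p|\le C$, and Proposition 1 provides a word $W'$ such that

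$$V_{q'}(W'x)=V_{q'}(W'x')\ge p^\top W'x'\ge(1-C\varepsilon^2)V_q(x).$$

*Step 2: Concatenation.* Stay in a mode $q$ with $V_q\not\equiv0$ until a large time $s_0$. Choose $x(0)$ so that $V_q(x(s_0))>0$. At time $s_i$, apply the word from Step 1 with $\varepsilon^b=h(s_i)$, and let $s_{i+1}\ge s_i+1$ be the time at which it ends.

Since $h$ decreases, $\int ds/h\ge1$ between consecutive jumps. Thus (2) holds with $N_0=1$. Moreover, $\sum_ih(s_i)^{2/b}<\infty$ because $2\gamma>b$. For large $s_0$, the product $\prod_i(1-Ch(s_i)^{2/b})$ is therefore positive. The function $V_{\sigma(s)}(x(s))$ is nonincreasing by Lemma 1, so it stays above a positive constant. The same then holds for $|x(s)|$. ■

**Remark 1.** Suppose $\beta(R)<\infty$. If $\lambda>0$, the same construction works for every $\ell>k$: the loss factors tend to one and are outweighed by $e^{\lambda s}$. Critical orders strictly between $k$ and $\infty$ therefore require $\lambda=0$, as can happen when the modes and resets share a non-strict Lyapunov function. For $k=1$, the function $h$ decays exponentially, and the proof shows that every order $\ell>1$ fails when $\lambda\ge0$. □

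## IV. SYSTEMS THAT ATTAIN THE BOUND

Suppose $D\ge1$. By Definition 2, there are $m_\nu\in\mathbb Z^d\setminus\Gamma$ with $\|m_\nu\cdot\theta\|\to0$ such that, for each $w\in(0,\omega)$,

$$\|m_\nu\cdot\theta\|\le|m_\nu|^{-w}\quad\text{for all large }\nu.\tag{11}$$

Replace $m_\nu$ by a shortest element of $m_\nu+\Gamma$, which preserves (11). Then $m_\nu$ stays at bounded distance from $\mathfrak g$, and $|m_\nu|\to\infty$. Along a subsequence, $m_\nu/|m_\nu|$ converges to a unit vector in $\mathfrak g$. Let $\zeta$ be any nonzero multiple of this vector, and put

$$\varepsilon_\nu=\frac1{|m_\nu\cdot\zeta|},\qquad\Omega=\frac{d}{ds}U(s\zeta)\Big|_{s=0}.$$

The matrix $\Omega$ is skew-symmetric, and $c\le\varepsilon_\nu|m_\nu|\le C$ for large $\nu$.

Choose a real unit vector $u\in E_1$ whose coordinates in the eigenbasis are all nonzero. Then $\Omega u\ne0$, and $|U(z)u-u|\ge c\|z\|$ on $G$. Let $f$ be a unit vector in $E_0$, or $f=0$ if $E_0=\{0\}$. Define

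$$A=\Omega+fu^\top-uf^\top-(I-uu^\top).\tag{12}$$

The flow dissipates energy everywhere except on the line $\mathbb Ru$, and it pushes the state off this line. To prevent decay, a signal must keep returning the state to the line by means of resets. The second main result shows that this takes, up to the exponent, as many resets as Proposition 1 uses.

**Theorem 2.** Let $k>1$, and suppose that Assumption 1 holds and $D\ge1$. Then $A$ is Hurwitz, and system (1) with the single mode $A$ has $\lambda=0$. It satisfies (3) for all $\tau_d>0$ and $N_0\ge1$ whenever $\ell<k+(k-1)\beta(R)/2$. Consequently,

$$k^*=k+\tfrac12(k-1)\beta(R),$$

including when $\beta(R)=\infty$. □

**Proof:** Write $x^\perp=(I-uu^\top)x$. During flows, $d|x|^2/ds=-2|x^\perp|^2$. At a jump, $|x|^2$ drops by at least $(1-\varrho^2)|(I-\Pi)x|^2$.

*Step 1: The mode is Hurwitz and $\lambda=0$.* An eigenvector of $A$ with imaginary eigenvalue would be a multiple of $u$. But $Au=\Omega u+f$ is nonzero and orthogonal to $u$. Hence $A$ is Hurwitz.

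The contraction $U(-\tau\zeta)e^{\tau A}$ is a limit of words of duration $\tau$, and it maps $u$ to $u+O(\tau^2)$. Apply it $r$ times with $\tau=s/r$, and let $r\to\infty$. This gives $\mathcal M(s)=1$.

*Step 2: A local dissipation estimate.* Fix $N_0$ and $b\in(3,\beta(R))$. If $\beta(R)>\omega+3$, also require $b>\omega+3$. We claim that there is $c>0$ with the following property for all large $\nu$, where $\varepsilon=\varepsilon_\nu$:

> If every subinterval of $[0,\varepsilon]$ of length $\tau$ contains at most $N_0+\tau\varepsilon^{-b}$ jumps, then $|x(\varepsilon)|^2\le(1-c\varepsilon^3)|x(0)|^2$.

Suppose not. Along a subsequence, there are such solutions with $|x(0)|=1$ that lose only $o(\varepsilon^3)$ of their energy. With $x^-$ denoting the state before a jump,

$$\int_0^\varepsilon|x^\perp|^2ds+\sum_{\text{jumps}}|(I-\Pi)x^-|^2=o(\varepsilon^3).\tag{13}$$

After a change of sign if needed, there is a time $s_0$ without jumps at which $x(s_0)=u+o(\varepsilon)$. Let $j(s)$ be the signed number of jumps from $s_0$ to $s$, and put

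$$z(s)=j(s)\theta+(s-s_0)\zeta.$$

The vector $U(-z)x$ is unchanged by jumps. By (12), its derivative has norm at most $2|x^\perp|$. Thus (13) gives $\Pi x=U(z)u+o(\varepsilon)$ uniformly on the interval.

On the other hand, $x=\pm u+O(|x^\perp|)+o(\varepsilon)$. Applying $U(z)$ twice removes the sign, and we obtain

$$\|2z(s)\|\le C|x^\perp(s)|+o(\varepsilon),\qquad\int_0^\varepsilon\|2z\|^2ds=o(\varepsilon^3).\tag{14}$$

*Step 3: There are few jumps.* Fix an integer $M\ge N_0$. Since $D\ge1$, the number $\kappa=\frac12\min_{1\le j\le2M}\|2j\theta\|$ is positive. Among any $2M+1$ consecutive integers $j$, at most one has $\|2j\theta\|<\kappa$.

Hence any $2M+1$ consecutive interior flow pieces include $M$ consecutive pieces on which $\|2z\|\ge\kappa/2$. These pieces are delimited by $M+1$ jumps, so their total length is at least $\varepsilon^b$. By (14) and $b>3$, the total number of jumps is

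$$N=o(\varepsilon^{3-b}).\tag{15}$$

*Step 4: Contradiction when $\beta(R)=\omega+3$.* Here $b-3<\omega$, so (11) and (15) give $N\|m_\nu\cdot\theta\|\to0$. Therefore

$$m_\nu\cdot2z(s)=\pm2(s-s_0)/\varepsilon+o(1)\pmod 1.$$

It follows that $\int_0^\varepsilon\|m_\nu\cdot2z\|^2ds=\varepsilon/12+o(\varepsilon)$. But $\|m_\nu\cdot2z\|\le C\|2z\|/\varepsilon$, so (14) makes this integral $o(\varepsilon)$. This is a contradiction.

*Step 5: Contradiction when $\beta(R)=D+4>\omega+3$.* Now $f\ne0$. Call a flow piece *aligned* if $|x^\perp|\le\varepsilon$ somewhere on it. By (13), the other pieces have total length $o(\varepsilon)$.

On an aligned piece, $x=\pm u+O(\varepsilon)$ throughout, with a fixed sign. By (14), its index $j$ satisfies $\|2j\theta\|=O(\varepsilon)$. This confines $j\theta$ to a bounded number of balls of radius $\varepsilon$. By (15) and Lemma 2(b) with $w=b-3$, the number of aligned pieces is

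$$O(\varepsilon^{D+3-b})=o(1/\varepsilon).$$

On an aligned piece we also have

$$\frac{d}{ds}f^\top x=u^\top x-f^\top x=\pm1+O(\varepsilon).$$

If the piece has length $\tau$, it therefore contributes at least $c\tau^3$ to the integral in (13). So the first and last pieces of the interval have length $o(\varepsilon)$.

Moreover, $|f^\top x|\ge\tau/3$ at one end of an aligned piece. Resets do not increase $|(I-\Pi)x|$, so the sum in (13) gives $\sum\tau^2=o(\varepsilon^3)$ over the interior aligned pieces. By the Cauchy–Schwarz inequality, their total length is $o(\varepsilon)$.

All pieces together then have length $o(\varepsilon)$, although they fill $[0,\varepsilon]$. This contradiction proves the claim of Step 2.

*Step 6: Convergence.* It suffices to treat $\ell>k$, so that $0<2\gamma<\beta(R)$. Choose $b$ as in Step 2, with $b>2\gamma$. By (4), $h(s)\ge\varepsilon_\nu^b$ up to a time $s_\nu=c'\varepsilon_\nu^{-b/\gamma}$, for a fixed $c'>0$ and all large $\nu$. Applying the claim on consecutive intervals gives

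$$|x(s_\nu)|^2\le(1-c\varepsilon_\nu^3)^{\lfloor s_\nu/\varepsilon_\nu\rfloor}|x(0)|^2.$$

The factor is independent of the signal, and it tends to zero because $s_\nu\varepsilon_\nu^2\to\infty$. Since $|x|$ is nonincreasing, (3) follows. Theorem 1 gives the matching upper bound on $k^*$. ■

## V. APPLICATIONS TO PT-CONTROL AND PT-DECISION MAKING

### A. A Damped Oscillator with Rotating Resets

For irrational $\vartheta$, the irrationality exponent $\iota(\vartheta)$ is the supremum of all $w$ for which $|\vartheta-a/m|<m^{-w}$ has infinitely many rational solutions $a/m$. It equals $2$ for almost every $\vartheta$, and it takes every value in $[2,\infty]$ [15].

**Corollary 1.** Let $k>1$, let $A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}$, and let $R$ be the rotation by $2\pi\vartheta$, with $\vartheta$ irrational. Then

$$k^*=2k-1+\tfrac12(k-1)\,\iota(\vartheta).\qquad\square$$

**Proof:** Here $\theta=(\vartheta,-\vartheta)$, $D=1$ and $\omega=\iota(\vartheta)-1$. The matrix $A$ has the form (12) with $u=(1,0)$, $f=0$ and a suitable nonzero $\zeta$ on the line $\mathfrak g$. Apply Theorem 2. ■

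For example, take $k=2$. The BU$_2$-ADT condition allows a number of resets of order $(T-t)^{-1}$ before time $t$. For almost every angle, the oscillator tolerates signals with a number of order $(T-t)^{-a}$, for any $a<3$. Since rational shifts preserve $\iota$, each value in $[3k-2,\infty]$ is the critical order on a dense set of angles.

### B. Tolerating Every Order

**Corollary 2.** Let $k>1$ and let $R$ be power bounded. The implication "$k^*=\infty\Rightarrow\lambda<0$" holds for all finite Hurwitz families if and only if $\omega<\infty$. In particular, it holds whenever $R$ has algebraic entries. □

**Proof:** If $\omega<\infty$, apply Theorem 1. If $\omega=\infty$, then $D\ge1$, and Theorem 2 gives a counterexample.

For the last assertion we use Baker's theorem [16]. For nonzero algebraic numbers $\alpha_1,\dots,\alpha_d$, there is $w$ such that $|\alpha_1^{m_1}\cdots\alpha_d^{m_d}-1|\ge(2+|m|)^{-w}$ for every $m\in\mathbb Z^d$ for which the left side is nonzero. Applied to $\alpha_l=e^{2\pi i\theta_l}$, it gives $\omega<\infty$. ■

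### C. Nash Seeking with Momentum Restarts

The Nash seeking dynamics of [1, Section V-C] are nonlinear and their reset is a projection, so we treat them directly. In dilated time they read

$$\frac{dx_1}{ds}=\frac2\eta(x_2-x_1),\qquad\frac{dx_2}{ds}=-2\eta\,\mathcal G_\sigma(x_1),\qquad(x_1,x_2)^+=(x_1,x_1).$$

The pseudo-gradients $\mathcal G_q$ are $\kappa$-strongly monotone and $L_{\mathcal G}$-Lipschitz, with a common zero that we place at the origin. We allow $\eta$ to be any measurable function with values in $[\underline\eta,\overline\eta]\subset(0,\infty)$. This covers the timer-dependent choice in [1].

**Proposition 2.** Let $k>1$, $\tau_d>0$ and $N_0\ge1$.

(a) If $\ell>2k-1$, some solution under (2) does not converge to the equilibrium.

(b) If $\ell\le2k-1$ and $4\overline\eta^2L_{\mathcal G}^2<\kappa$, then (3) holds. □

**Proof:** Put $y=x_1$ and $v=x_2-x_1$.

(a) After a reset, $v=0$. A flow piece of length $\tau\le1$ then changes $y$ by at most $C\tau^2|y|$. Let jumps occur at a large time $s_0$ and at $s_{i+1}=s_i+h(s_i)$. This signal satisfies (2). Since $\gamma>1$, we have $\sum_ih(s_i)^2\le C\int_{s_0}^\infty h<\infty$. Hence every solution with $y(s_0)\ne0$ stays away from zero.

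(b) Use the time $\rho$ defined by $d\rho=2\,ds/\eta$, so that $y'=v$ and $v'=-v-\eta^2\mathcal G_\sigma(y)$. The function $H=y\cdot v+2|v|^2$ satisfies

$$H'+H=-|v|^2-\eta^2y\cdot\mathcal G_\sigma(y)-4\eta^2v\cdot\mathcal G_\sigma(y)\le-c(|y|^2+|v|^2).$$

The positive definite function $|y|^2/2+H$ has derivative at most $H'+H$. The state therefore decays exponentially before the first reset.

After a reset, taken at $\rho=0$, we have $H(0)=0$ and hence $H\le0$. Thus $|v|\le|y|/2$, and $|y|$ is nonincreasing. Integrating the inequality for $H$ gives

$$y\cdot y'\le H\le-c(1-e^{-\rho})|y|^2.$$

So a flow piece of duration $\tau$ multiplies $|y|$ by at most $e^{-c\min\{\tau,\tau^2\}}$.

Since $\gamma\le1$, the interval $[i,i+1]$ meets at most $C(1+i)$ flow pieces. The function $\min\{\tau,\tau^2\}$ is superadditive, so cutting the pieces at integer times can only decrease its sum. By the Cauchy–Schwarz inequality, this sum over $[0,s]$ is at least $c\ln s$ for $s\ge1$. Hence $|x(s)|\le C(1+s)^{-c}|x(0)|$. ■

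## VI. CONCLUSIONS

For $k>1$, linear Hurwitz modes and a common power-bounded reset, the order in the BU$_k$-ADT condition cannot be raised beyond $k+(k-1)\beta(R)/2$ unless the system is exponentially stable under arbitrary switching. The bound is exact for every such reset that has an eigenvalue of modulus one other than a root of unity. When there is no such eigenvalue, the bound still holds, but we do not claim that it is sharp. The behavior of (1) at the critical order itself, and the case of mode-dependent resets, remain open.

## APPENDIX

### A. Proof of Lemma 1

Let $V_{q,s}(x)$ be the supremum of $|Wx|$ over words of duration $s$ that start in $q$. Cutting a word at time $\tau$ gives

$$V_{q,s+\tau}(x)=\sup V_{q',s}(Wx),\tag{16}$$

where the supremum is the one in the lemma.

Suppose $\mathcal M$ is bounded. Set $V_q=\lim_{S\to\infty}\sup_{s\ge S}V_{q,s}$. These seminorms have a common Lipschitz constant, so the convergence is uniform on bounded sets, and (16) passes to the limit. Since $\mathcal M(s)\ge1$ for all $s$, some $V_q$ is nonzero.

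Suppose $\mathcal M$ is unbounded. For $\delta>0$, the number $C_\delta=\sup_se^{-\delta s}\mathcal M(s)$ is finite, and $C_\delta\to\infty$ as $\delta\to0$. The seminorms $C_\delta^{-1}\sup_se^{-\delta s}V_{q,s}$ have maximum one over all modes and unit vectors. Along a sequence $\delta\to0$, they converge uniformly on bounded sets to seminorms $V_q$, not all zero. The contribution of the durations $s<\tau$ vanishes in the limit, so (16) again gives the result. ■

### B. Proof of Lemma 2

(a) By translation, it suffices to consider multiples starting at zero. Choose $w_1>\omega$ and $\delta>0$ with $(1+\delta)w_1+2\delta<w$. Choose an integer $r$ with $r\delta>d(1+\delta)$. Put $Q=\lceil\varepsilon^{-1-\delta}\rceil$ and $P=\lceil\varepsilon^{\delta-w}\rceil$.

The function $\chi_Q(y)=Q^{-1}\sum_{j=0}^{Q-1}e^{2\pi ijy}$ satisfies $|\chi_Q(y)|\le\min\{1,(2Q\|y\|)^{-1}\}$. Consider

$$F(y)=\prod_{l=1}^d|\chi_Q(y_l)|^{2r}=\sum_{|m|_\infty\le rQ}c_me^{2\pi im\cdot y}.$$

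We have $0\le c_m\le c_0$ and $\sum_mc_m=1$, so $c_0\ge c\varepsilon^{d(1+\delta)}$. Also, $F(y)\le C\varepsilon^{2r\delta}$ when $\|y\|>\varepsilon$.

Let $J$ be the sum of $r$ independent variables, each uniform on $\{0,\dots,P-1\}$. For $z\in G$,

$$\mathbb E\,F(J\theta-z)=\sum_mc_me^{-2\pi im\cdot z}\chi_P(m\cdot\theta)^r.$$

Each term with $m\in\Gamma$ equals $c_m$. For the other terms, $|\chi_P(m\cdot\theta)|\le CQ^{w_1}/P\le C\varepsilon^\delta$. The mean is therefore at least $c\varepsilon^{d(1+\delta)}-C\varepsilon^{r\delta}$, which exceeds $C\varepsilon^{2r\delta}$ for small $\varepsilon$. Hence some $J<rP\le\varepsilon^{-w}$ satisfies $\|J\theta-z\|\le\varepsilon$.

(b) Suppose $N'$ of the multiples lie in the ball. Choose at least $c\varepsilon^{-D}$ points of $G$ at mutual distances greater than $6\varepsilon$. By (a), for each of these points, a common shift of the indices by at most $\varepsilon^{-w}$ moves all $N'$ multiples to within $3\varepsilon$ of it. The shifted index sets are disjoint, and they lie among at most $N+\varepsilon^{-w}$ consecutive integers. Therefore $c\varepsilon^{-D}N'\le N+\varepsilon^{-w}$. ■
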